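\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Short Proof of Concentration for Phi-Divergence Estimation\\ with a Data Dependent Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\phi$-divergence between two distributions on $\R^d$ can be estimated by cutting space into $m$ boxes that hold equally many points of one sample, and counting the points of the other sample in each box. Luo and Mehrotra gave a concentration theorem for this estimator when the densities are Lipschitz, their ratio is bounded, and their tails decay with a power $\alpha$. We give a short proof, whose only outside ingredient is Bernstein's inequality for a binomial variable. It shows that $m$ of order $(K/\varepsilon)^{2d+d(d+1)/\alpha}$ suffices for accuracy $\varepsilon$, where $K$ measures the slope of $\phi$. This gives their theorem as printed when $\alpha\le(d+1)/2$. For every $\alpha$, it gives their theorem with the number of boxes that their argument requires. An example shows that our exponent is optimal, and that the printed exponent is incorrect when $\alpha>(d+1)/2$.
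\end{abstract}

\section{Introduction}

For probability distributions $P\ll Q$ on $\R^d$, the $\phi$-divergence is
\[
D_\phi(P\|Q)=\int_{\R^d}\phi\Big(\frac{dP}{dQ}\Big)\,dQ .
\]
Suitable choices of $\phi$ give the Kullback--Leibler (KL) and $\chi^2$ divergences and the Hellinger and total variation distances. In two-sample testing, and in learning problems whose inputs are distributions, $P$ and $Q$ are seen only through samples. One then needs to know how much data guarantees a given accuracy with a given probability.

Several results address this question. \citet{SP} proved exponential concentration for a kernel estimator of R\'enyi divergence on the unit cube. \citet{SdF} proved finite-sample bounds for a rank-based estimator on the line, which they extend to $\R^d$ by slicing. The method considered here uses the equal-count partition of \citet{G}, for which \citet{LN} proved consistency of histogram rules. \citet{WKV} introduced equal-count partitions into the estimation of KL divergence and proved almost sure convergence. \citet{SN} proved strong consistency of a related estimator on Gessaman's partition. \citet{LM} obtained a convergence rate for general $\phi$ and $d$, and theirs is the only proof of that result known to us. It estimates the growth function of the family of partitions, applies the Vapnik--Chervonenkis type inequality of \citet{LN}, and classifies the cells by position and edge length, with a further concentration argument for the tails.

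We prove the result (Theorem~\ref{thm:main}) from two facts. First, with high probability every cell has $Q$-mass $1/m$, up to a small relative error. Second, an axis-parallel hyperplane meets only a fraction $m^{-1/d}$ of the cells. Hence most of the mass lies in cells that fit inside a small cube of a \emph{fixed} grid, where the Lipschitz condition applies at once. No growth function or count of long edges is needed, and probability enters at a single point. The resulting conditions on the numbers of cells and samples are weaker than those needed in the original proof. The number of cells printed in the original theorem does not match its proof, and in part of the parameter range it is too small for the conclusion to hold. Remark~\ref{rem:compare} gives the exact comparison, and Section~\ref{sec:sharp} gives the counterexample.

The ingredients have precedents. From \citet{LM} we keep the decomposition of the error, the truncation to a cube, and the idea of clearing the denominator of the density ratio before using the Lipschitz condition. Approximating a box from inside and outside by members of a finite family is the classical bracketing method; \citet{WW} use it for the leaves of regression trees. Counting the cells met by a hyperplane is standard for $k$-d trees \citep{LW}. Related counts occur in consistency proofs for partitioning rules \citep[Chapters 20--21]{DGL}, and \citet{LM} use one for the faces of the truncating cube.

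\section{The Partition Estimator of $\phi$-Divergence}

This section fixes the hypotheses and defines the estimator. Norms are Euclidean.

\begin{assumption}\label{ass}
The distributions $P,Q$ have densities $p,q$, and there are positive constants $c,\alpha,L_1,L_2$ and $B\ge1$ such that:
\begin{itemize}
\item[(a)] $p$ and $q$ are $L_1$-Lipschitz, and $p\le L_2q$;
\item[(b)] $Q\{x:\|x\|>r\}\le cr^{-\alpha}$ for all $r>0$;
\item[(c)] $\phi:[0,\infty)\to\R$ is continuous, and is $B$-Lipschitz on $[L_2,2L_2]$.
\end{itemize}
\end{assumption}

Integrating $p\le L_2q$ shows that $L_2\ge1$. Put $f=p/q$ where $q>0$ and $f=0$ elsewhere, so that $p=fq$ and $0\le f\le L_2$.

\begin{definition}
Given $\varepsilon\in(0,1]$, a number $K\ge1$ is \emph{admissible} if
\begin{equation}\label{eq:phi}
|\phi(s)-\phi(t)|\le K|s-t|+\varepsilon/5\qquad\text{for all }s,t\in[0,L_2].
\end{equation}
\end{definition}

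By Assumption~\ref{ass}(c), inequality \eqref{eq:phi} then holds on $[0,2L_2]$ with $BK$ in place of $K$.

\begin{remark}\label{rem:K}
The hypotheses of \citet{LM} imply Assumption~\ref{ass}. They describe $\phi$ by a bound $K_1(t,L)$ for $|\phi'|$ on $[t,L]$ and a bound $K_2(t)$ for the oscillation of $\phi$ on $[0,t]$. If $K_2(\varepsilon_1)\le\varepsilon/5$, then every $K\ge\max\{1,K_1(\varepsilon_1,L_2)\}$ is admissible, as one sees by splitting $[s,t]$ at $\varepsilon_1$. Thus $K$ can be taken constant for total variation and $\chi^2$, of order $\log(2/\varepsilon)$ for KL, and of order $1/\varepsilon$ for Hellinger.
\end{remark}

A \emph{box} is a product of $d$ intervals $(a,b]\cap\R$ with $-\infty\le a<b\le\infty$. Let $P_n$ and $Q_n$ be the empirical measures of $n$ i.i.d.\ points from $P$ and from $Q$, respectively. Throughout, $m=k^d$ for a positive integer $k$, and $m$ divides $n$.

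\begin{algo}\label{alg}
Start with the single box $\R^d$. At step $j=1,\dots,d$, cut each current box perpendicularly to the $j$-th axis into $k$ boxes of equal $Q_n$-mass. Return the collection $\cI$ of the $m$ final boxes, called \emph{cells}.
\end{algo}

Such cuts exist almost surely, since $Q$ has a density, and any rule for choosing them will do. The estimator is\footnote{The displayed definition in \citet{LM} omits the weight $Q_n(I)$, which is present in their error decomposition and proofs.}
\[
\widehat D_\phi=\sum_{I\in\cI}\phi\Big(\frac{P_n(I)}{Q_n(I)}\Big)Q_n(I)=\frac1m\sum_{I\in\cI}\phi\big(mP_n(I)\big).
\]
When $Q(I)>0$, write $f_I=P(I)/Q(I)\in[0,L_2]$ for the $Q$-average of $f$ over $I$. Then
\[
|\widehat D_\phi-D_\phi(P\|Q)|\le
\underbrace{\Big|D_\phi(P\|Q)-\sum_{I\in\cI}\phi(f_I)Q(I)\Big|}_{T_1}
+\underbrace{\Big|\widehat D_\phi-\sum_{I\in\cI}\phi(f_I)Q(I)\Big|}_{T_2}.
\]
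Section~\ref{sec:sampling} supplies the estimate for the sampling error $T_2$, and Section~\ref{sec:integration} the estimate for the integration error $T_1$.

\section{A bound on the sampling error in each cell}\label{sec:sampling}

Since the cells depend on the data, we control all boxes at once. We use the following standard inequality.

\begin{proposition}[Bernstein's inequality; see {\citealp[Chapter 2]{BLM}}]\label{prop:bern}
If $S$ is binomial with parameters $n$ and $u$, and $t>0$, then
\[
\mathbb P\{|S/n-u|>t\}\le2\exp\Big(-\frac{nt^2}{2u+2t/3}\Big).
\]
\end{proposition}

\begin{lemma}[The error in a cell]\label{lem:cell}
Suppose $p\le L_2q$. Let $0<\eta\le1/6$, $0<\delta<1$, and
\begin{equation}\label{eq:n}
n\ge\frac{20dm}{\eta^2}\log\frac{14dm}{\eta\delta}.
\end{equation}
Then with probability at least $1-\delta$, every cell $I\in\cI$ satisfies
\begin{equation}\label{eq:cell}
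|mQ(I)-1|\le3\eta\qquad\text{and}\qquad|mP_n(I)-f_I|\le6L_2\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be either $P$ or $Q$. We first show that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:box}
|\mu_n(I)-\mu(I)|\le\eta\,w(I)\quad\text{for every box }I,\qquad\text{where }w(I)=\mu(I)+1/m.
\end{equation}
Put $M=\lceil6dm/\eta\rceil\le7dm/\eta$, and divide each coordinate axis into $M$ intervals of marginal $\mu$-mass $1/M$. At most $M^{2d}$ boxes $G$ have all their endpoints among the division points and $\pm\infty$. For each of them, Proposition~\ref{prop:bern} shows that
\[
|\mu_n(G)-\mu(G)|\le\eta\,w(G)/2
\]
fails with probability at most $2e^{-n\eta^2w(G)/10}\le2e^{-n\eta^2/(10m)}$. By \eqref{eq:n}, these probabilities sum to at most $2(\delta/2)^{2d}\le\delta/2$.

Suppose that none of these inequalities fails. Round the endpoints of an arbitrary box $I$ inward and outward to division points. This gives $G^-\subset I\subset G^+$, with $G^-$ possibly empty, and $\mu(G^+\setminus G^-)\le2d/M$. For either sign,
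\[
|\mu_n(G^\pm)-\mu(I)|\le\frac\eta2\Big(w(I)+\frac{2d}M\Big)+\frac{2d}M
\le\frac\eta2w(I)+\frac{\eta}{2m}\le\eta\,w(I).
\]
Since $\mu_n(G^-)\le\mu_n(I)\le\mu_n(G^+)$, this proves \eqref{eq:box}.

Now assume \eqref{eq:box} for both $P$ and $Q$, and let $I$ be a cell. As $Q_n(I)=1/m$, we have $|mQ(I)-1|\le\eta(mQ(I)+1)$. This forces $mQ(I)\le2$, and so gives the first inequality in \eqref{eq:cell}. In particular $Q(I)>0$ and $mP(I)\le2L_2$. Hence
\[
|mP_n(I)-f_I|\le m|P_n(I)-P(I)|+f_I\,|mQ(I)-1|\le(2L_2+1)\eta+3L_2\eta\le6L_2\eta.\qedhere
\]
\end{proof}

\section{A bound on the integration error}\label{sec:integration}

This section is deterministic. The one geometric property we need is that
\begin{equation}\label{eq:cross}
\text{each hyperplane $\{x_j=t\}$ meets exactly $k^{d-1}=m/k$ cells.}
\end{equation}
Indeed, the hyperplane meets exactly one of the $k$ pieces of a box that is cut at step $j$. If it meets a box that is cut at any other step, it meets all $k$ pieces. Define
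\[
\beta=2d+\frac{d(d+1)}\alpha,\qquad C_0=L_2\big(6d+c+2^{d+2}\sqrt d\,L_1\big).
\]

\begin{lemma}[The error of averaging over cells]\label{lem:int}
Let Assumption~\ref{ass} hold. If $0<Q(I)\le2/m$ for all $I\in\cI$, then
\[
\sum_{I\in\cI}\int_I|f-f_I|\,dQ\le C_0\,m^{-1/\beta}.
\]
\end{lemma}

\begin{proof}
Set
\begin{equation}\label{eq:scales}
\theta=m^{-1/\beta},\qquad R=\theta^{-1/\alpha},\qquad\text{so that}\qquad\theta k=R^{d+1}/\theta\ge1 .
\end{equation}
Let $N=\lceil\theta k\rceil$, and divide $H=[-R,R]^d$ into $N^d$ equal cubes. Their faces lie on $d(N+1)\le3d\theta k$ hyperplanes. Every cell meets one of these hyperplanes, lies outside $H$, or lies inside one small cube.

By \eqref{eq:cross}, cells of the first kind have total $Q$-mass at most $3d\theta k\cdot(m/k)\cdot(2/m)=6d\theta$. Cells of the second kind have total $Q$-mass at most $cR^{-\alpha}=c\theta$. Since $|f-f_I|\le L_2$, these two kinds contribute at most $L_2(6d+c)\theta$.

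If $x$ and $y$ belong to a cell $I$ of the third kind, then
\[
|p(x)-f(y)q(x)|\le|p(x)-p(y)|+f(y)\,|q(y)-q(x)|\le2L_1L_2\cdot\frac{2R\sqrt d}N .
\]
Averaging over $y\in I$ with respect to $Q$ gives the same bound for $|p(x)-f_Iq(x)|=|f(x)-f_I|\,q(x)$. These cells have total volume at most $(2R)^d$, so they contribute at most
\[
2^{d+2}\sqrt d\,L_1L_2\,R^{d+1}/N\le2^{d+2}\sqrt d\,L_1L_2\,\theta.\qedhere
\]
\end{proof}

\section{Concentration of the estimator}

\begin{theorem}[Concentration of the estimator]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $K$ be admissible. There is a constant $C_1$, depending only on $d,L_2,B$, such that if
\begin{equation}\label{eq:mn}
m\ge\Big(\frac{5C_0K}\varepsilon\Big)^{\beta}\qquad\text{and}\qquad n\ge C_1\frac{K^2}{\varepsilon^2}\,m\log\frac m\delta,
\end{equation}
then
\[
\mathbb P\big\{|\widehat D_\phi-D_\phi(P\|Q)|\le\varepsilon\big\}\ge1-\delta .
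\]
\end{theorem}

\begin{proof}
Take $\eta=\varepsilon/(25BKL_2)$. Since $m\ge\max\{2,K/\varepsilon\}$, condition \eqref{eq:mn} implies \eqref{eq:n} for a suitable $C_1$. So \eqref{eq:cell} holds with probability at least $1-\delta$, and we work on this event. In particular, $0<Q(I)\le2/m$ and $mP_n(I)\le2L_2$ for every cell. By \eqref{eq:phi} and Lemma~\ref{lem:int},
\[
T_1\le\sum_{I\in\cI}\int_I|\phi(f)-\phi(f_I)|\,dQ\le KC_0m^{-1/\beta}+\frac\varepsilon5\le\frac{2\varepsilon}5 .
\]
Adding a constant to $\phi$ does not change $T_2$, so assume $\phi(0)=0$. Then $|\phi(f_I)|\le KL_2+\varepsilon/5$, and \eqref{eq:cell} gives
\begin{align*}
T_2&\le\frac1m\sum_{I\in\cI}\Big(|\phi(mP_n(I))-\phi(f_I)|+|\phi(f_I)|\,|1-mQ(I)|\Big)\\
&\le6BKL_2\eta+\frac\varepsilon5+3\eta\Big(KL_2+\frac\varepsilon5\Big)
\le10BKL_2\eta+\frac\varepsilon5=\frac{3\varepsilon}5 .
\end{align*}
Thus $T_1+T_2\le\varepsilon$.
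\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~1 of \citet{LM} asserts the same conclusion for
\begin{equation}\label{eq:printed}
m=C(c,\alpha,d,L_1,L_2)\,K^{\gamma}\varepsilon^{-\gamma'},\qquad
\gamma=\frac{1+\alpha}\alpha(2d^2+2d),\quad
\gamma'=\max\Big\{\frac{2d^2+2d}\alpha,\,2d\Big\},
\end{equation}
and for $n$ a sufficiently large constant multiple of a maximum of four terms. Two of these terms are $m^{d+1/d+3}$ and $m^2\log(1/\delta)$. Their $K$ is at least $K_1(\varepsilon_1,L_2)$, so with the normalization $\varepsilon\le1\le K$ it is admissible by Remark~\ref{rem:K}.\footnote{In their theorem the threshold $\varepsilon_1$ is written $\varepsilon/(5K_3)$, with $K_3$ undefined. We read it as in their Lemma~3, where $K_2(\varepsilon_1)\le\varepsilon/10$. Any smaller threshold is covered as well. The reading has no effect on the counterexample, where $K$ is constant.}
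\begin{itemize}
\item[(a)] \emph{Their condition on $n$ implies ours.} Since $\beta>2$, our condition on $m$ gives $(K/\varepsilon)^2\le m$. Therefore $(K/\varepsilon)^2m\log(m/\delta)\le m^3+m^2\log(1/\delta)$.

\item[(b)] \emph{For $\alpha\le(d+1)/2$, Theorem~\ref{thm:main} contains the printed statement.} We always have $\beta<\gamma$, and $\beta\le\gamma'$ holds exactly when $\alpha\le(d+1)/2$. So \eqref{eq:printed} with $C\ge(5C_0)^\beta$ implies our condition on $m$.

\item[(c)] \emph{For every $\alpha$, Theorem~\ref{thm:main} contains the statement to which their argument leads.} The proof of their Lemma~3 imposes, up to constants, $R\ge(K/\varepsilon)^{1/\alpha}$ and $KRm^{-1/(2d^2+2d)}\le\varepsilon$. These require $m$ to be at least of order $(K/\varepsilon)^\gamma$, so the exponent $\gamma'$ in \eqref{eq:printed} should read $\gamma$. The corrected statement follows from Theorem~\ref{thm:main} because $\beta<\gamma$.
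\end{itemize}
For $\alpha>(d+1)/2$ the uncorrected statement is false, as we show next.
\end{remark}

\section{A lower bound on the number of cells}\label{sec:sharp}

This section is not needed for Theorem~\ref{thm:main}. It shows that $\beta$ cannot be lowered. We spread a small mass over a large region, and let the density ratio oscillate there faster than the partition can follow.

\begin{proposition}[Optimality of the exponent]\label{prop:sharp}
Let $\phi(t)=(t-1)^2$, and fix $d$ and $\alpha$. There are constants $c,L_1,\kappa>0$ with the following property. For every sufficiently large $m=k^d$, there are positive $L_1$-Lipschitz densities with $p\le2q$, both satisfying the tail bound in Assumption~\ref{ass}(b) strictly, such that for all $n\ge m^3$,
\[
\mathbb P\big\{|\widehat D_\phi-D_\phi(P\|Q)|\ge\kappa\,m^{-1/\beta}\big\}\ge1-1/m .
\]
\end{proposition}

\begin{proof}
Take $\theta,R$ from \eqref{eq:scales} and put $\tau=\theta R^{-d}$, so that $R/\tau=\theta k$. Let $g$ be the standard Gaussian density on $\R^d$, and define
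\[
h(x)=\tau g(x/R),\qquad q=(1-\theta)g+h,\qquad p(x)=q(x)+h(x)\sin(8\pi x_1/\tau).
\]
Since $\int h=\theta$ and $p-q$ is odd in $x_1$, both $p$ and $q$ are densities, and $0<p\le2q$. Their gradients are bounded uniformly in $m$, because $\tau\le1\le R$ and $h/\tau\le\sup g$. Since $\theta R^\alpha=1$, both have $\alpha$-th absolute moment at most $2\int\|x\|^\alpha g(x)\,dx$. Markov's inequality gives the tail bound with $c$ independent of $m$.

For large $m$ and $x_1\ge R$, we have $g(x)/g(x/R)\le e^{-(R^2-1)/2}\le R^{-d-\alpha}=\tau$. Consequently
\begin{equation}\label{eq:half}
h\le q\le2h\ \text{ on }\{x_1\ge R\},\qquad Q\{x_1\ge R\}\le\theta .
\end{equation}
For large $m$, Lemma~\ref{lem:cell} applies with $\eta=m^{-2/3}$ and $\delta=1/m$. We work on the event \eqref{eq:cell}. As $\phi$ is Lipschitz on bounded intervals and $\beta>2$, we have $T_2=O(\eta)=o(\theta)$. It remains to bound $T_1$ from below. For this $\phi$,
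\[
T_1=\sum_{I\in\cI}\int_I(f-f_I)^2\,dQ .
\]

By \eqref{eq:cell}, each of the $k$ slabs made at step~1 of Algorithm~\ref{alg} has $Q$-mass at least $1/(2k)$. By \eqref{eq:half}, at most $2\theta k$ cuts of that step therefore lie in $[R,\infty)$. The interval $[R,2R]$ contains $\lfloor4\theta k\rfloor\ge3\theta k$ disjoint open intervals of length $\tau/4$. At least $\theta k$ of them contain no cut, and these have total length at least $R/4$.

Let $J$ be one of these intervals and let $z\in[R,2R]^{d-1}$. The segment $J\times\{z\}$ lies in a single cell $I$. Along it, $f=1+(h/q)\sin(8\pi x_1/\tau)$, where $h/q\ge1/2$ and the sine runs through a full period. So $f\ge5/4$ on at least a third of the segment, and $f\le3/4$ on at least a third. Whatever $f_I$ is, $|f-f_I|\ge1/4$ on at least a third of the segment. Also $q\ge\tau g_0$ there, where $g_0=\min_{[1,2]^d}g$. Integrating over all these segments gives
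\[
T_1\ge\frac1{16}\cdot\tau g_0\cdot\frac13\cdot\frac R4\cdot R^{d-1}=\frac{g_0\theta}{192}.
\]
The error is at least $T_1-T_2$, so $\kappa=g_0/200$ works for large $m$.
\end{proof}

These pairs satisfy all the hypotheses of \citet{LM} with fixed parameters, $L_2=3$ and $K=4$. The choice \eqref{eq:printed} would give an error $O(m^{-1/\gamma'})$ with probability at least $1/2$. When $\alpha>(d+1)/2$ we have $\gamma'<\beta$, and this contradicts Proposition~\ref{prop:sharp}.

\section{Concluding Remarks}

Concentration of the partition estimator follows from one union bound over boxes and one comparison with a fixed grid. The proof of Theorem~\ref{thm:main} uses only that the cells are boxes of equal empirical mass satisfying \eqref{eq:cross}, and it does not require the two samples to be independent of each other. The exponent $\beta$ in the number of cells is optimal for this estimator under Assumption~\ref{ass}. We do not claim that the sample size is optimal.

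\end{document}
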